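# Proportional Argumentative Ensembling: Robust Recourse with Majority Vote and Optimal Size Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Equally accurate classifiers may disagree both on a prediction and on which counterfactual explanations (CEs) overturn it. Recourse-aware ensembling (RAE) selects models and CEs together. Jiang, Rago, Leofante and Toni proposed six properties for RAE. Their argumentative method guarantees four of them, guarantees a fifth (returning at least two models) conditionally, and gives up majority vote. We strengthen this result with *proportional argumentative ensembling*, a deterministic polynomial-time method. It always satisfies five properties, including majority vote, and it satisfies all six on every instance where any solution does. Further, suppose that $n$ models give the winning prediction and each of their CEs is invalid on at most $k$ of them. The method then returns at least $n/(2k+1)$ models. Simultaneously, for every $t$ and each of several user preferences, it returns at least $(1-\varepsilon)t/(2k+1)-O(\log n)$ of the $t$ most preferred of these models. The earlier method may return a single model even when $k=1$. We prove that the size bound is exact in the worst case and that the logarithmic term is unavoidable.

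## 1. Introduction

Model multiplicity (MM) arises when a learning task admits several models of comparable quality that behave differently on individual inputs [1, 2]. It complicates recourse, because a counterfactual explanation (CE) computed for one model need not change the decision of another [3, 4]. Consider a bank with thirty models, all of which reject a loan application. Each model proposes a change to the application. Twenty-nine models accept all thirty proposals, while the most accurate model accepts only its own. Which models should stand behind the decision, and which proposals should the applicant receive?

Jiang et al. [5, 6] formalised this question as *recourse-aware ensembling* (RAE) and introduced six desirable properties. Their main theorem [6, Theorem 5] shows that *s-preferred argumentative ensembling* satisfies non-emptiness, model agreement, counterfactual validity and counterfactual coherence. It satisfies non-triviality if some most preferred model is compatible with a second model. It does not satisfy majority vote.

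This leaves two challenges. One is whether majority vote must be given up. The other is how many models, and which ones, can be promised to support the recourse. If our bank prefers accuracy, s-preferred ensembling returns one model and discards twenty-nine that agree on everything. Simply returning the largest consistent ensemble is no remedy, as it may omit all the models the user values most.

We address both challenges without changing the inputs or the six properties of RAE. Following related work (Section 2) and background (Section 3), our contributions are as follows.

- We introduce *proportionality*, a quantitative strengthening of non-triviality which accounts for several preferences at once (Section 4).
- We define *proportional argumentative ensembling* and show how to compute it in polynomial time (Sections 5.1 and 5.2). The main tool is a new rounding procedure for independent sets in sparse graphs of unbounded degree.
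- We prove that it satisfies the four unconditional properties above together with majority vote, and all six whenever this is possible. We also prove the size and preference guarantees stated in the abstract (Theorem 2, Section 5.3).
- We give matching lower bounds, and determine which subsets of the six properties a method can satisfy (Section 5.4).

## 2. Related Work

We review work on recourse under MM and on preferences in argumentation, followed by the combinatorial ideas on which our proofs draw.

**Counterfactual Explanations and MM.** Pawelczyk et al. [3] studied how CEs transfer between competing models. Later methods generate a CE for many models at once, using verification [4], entropic risk [7], an ellipsoidal approximation of the Rashomon set [8] or two-player games [9]. These methods take the set of models as given. RAE instead starts from one CE per model and selects the models too. To our knowledge, [6], which extends [5], gives the strongest existing guarantees for RAE.

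**Computational Argumentation.** The method of [6] uses bipolar argumentation [10], which extends Dung's frameworks [11]. It uses preferences to orient symmetric conflicts, a construction studied by Kaci et al. [12]. Amgoud and Vesic [13] proposed applying preferences at the level of the semantics instead. We follow that idea, with a new criterion for choosing among extensions.

**Independent Sets.** On its own, our size bound is Turán's classical bound [14]. The closest work to our preference guarantee concerns fair representation by independent sets [15]. There, Haxell's theorem [16] yields a share $1/(2\Delta)$ of each class of a partition, up to rounding, where $\Delta$ is the maximum degree. See also [17] for weighted equitable colourings under a maximum-degree bound. In RAE a single model may reject every other CE, so $\Delta$ can be $n-1$ even when $k=1$.

Our rounding borrows several devices:

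- moving in the kernel of a few linear constraints [18, 19];
- shifting weight between two vertices, as in Motzkin and Straus [20];
- the weighted Caro–Wei ratio [21];
- the averaging argument of the fractional local ratio method [22];
- peeling a sparse graph into layers [23].

## 3. Preliminaries

A *model* is a function $M$ from a real feature space to a set of labels. Given an input $\mathbf x$, a point $\mathbf c$ is *valid* on $M$, or a *CE* for $M$, iff $M(\mathbf c)\ne M(\mathbf x)$.

A *bipolar argumentation framework* (BAF) [10] is a set of arguments with directed attack and support relations. We use the conventions of [6]. A set $X$ *set-attacks* an argument $\alpha$ iff some path from a member of $X$ to $\alpha$ consists of one attack, either preceded or followed by zero or more supports. The set $X$ is *safe* iff it set-attacks neither a member nor an argument directly supported by a member. It *defends* $\alpha$ iff it set-attacks every $\beta$ such that $\{\beta\}$ set-attacks $\alpha$. An *s-preferred extension* is a set that is inclusion-maximal among the safe sets defending all their members.

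In a graph, $N[v]$ denotes $v$ together with its neighbours. For a vector $y$ indexed by vertices, $y(U)=\sum_{v\in U}y_v$, and $\mathbf 1_U$ is the indicator vector of $U$. A *vertex cover* is a set of vertices meeting every edge. An *induced matching* is a set of disjoint edges whose endpoints span no other edge.

For an integer $k\ge0$, a graph is *$k$-sparse* iff every vertex set $U$ spans at most $k|U|$ edges. Every non-empty induced subgraph then has a vertex of degree at most $2k$. Throughout, we write
$$q=2k+1.$$

## 4. Recourse under Model Multiplicity

### 4.1. Problem Statement and Desirable Properties

An RAE instance consists of an input $\mathbf x$, models $M_1,\dots,M_m$ and points $\mathbf c_1,\dots,\mathbf c_m$, where $\mathbf c_i$ is valid on $M_i$. Models and CEs are distinguished by their indices. A *solution* is a set $S$ of these models and CEs. Let $V_\ell=\{i: M_i(\mathbf x)=\ell\}$, and call $\ell$ a *top label* iff it maximises $|V_\ell|$.

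**Definition 1** ([6]). A solution $S$ satisfies:

- *non-emptiness* iff it contains a model and a CE;
- *non-triviality* iff it contains at least two models;
- *model agreement* iff its models give $\mathbf x$ the same label;
- *majority vote* iff its models give $\mathbf x$ the same top label;
- *counterfactual validity* iff each of its CEs is valid on each of its models;
- *counterfactual coherence* iff, for every $i$, $M_i\in S\Leftrightarrow\mathbf c_i\in S$.

A method satisfies a property iff its solutions do so on all instances.

As in [6, Theorem 8], it helps to treat a model and its CE as one object. Distinct indices $i,j$ are *compatible* iff $M_i(\mathbf x)=M_j(\mathbf x)$, $\mathbf c_i$ is valid on $M_j$, and $\mathbf c_j$ is valid on $M_i$. The *conflict graph* joins distinct indices that are not compatible. The solutions satisfying model agreement, counterfactual validity and counterfactual coherence are then exactly the sets
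$$S(I)=\{M_i,\mathbf c_i: i\in I\}$$
with $I$ independent in the conflict graph.

How large $I$ can be depends on the robustness of the given CEs, which we measure next.

**Definition 2.** The *fragility* of a non-empty class $V_\ell$ is the least $k$ such that each $\mathbf c_j$ with $j\in V_\ell$ is invalid on at most $k$ of the models $M_i$ with $i\in V_\ell$.

A class of fragility $k$ induces a $k$-sparse subgraph of the conflict graph. Indeed, charge each edge to an endpoint whose CE is invalid on the other endpoint's model. No index is charged more than $k$ times.

We allow $r\ge1$ preferences over the models, e.g., by accuracy, simplicity and fairness. After breaking ties arbitrarily, each is a linear order, which we call a *ranking*. A *prefix* of a set $V$ consists of its $t$ best elements under one of the rankings, for some $t$.

**Definition 3.** Given a ranked set $V$ of size $n$ and an integer $k\ge 0$, a set $I\subseteq V$ is *$(\varepsilon,D)$-proportional* iff
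$$|I|\ge \frac nq\qquad\text{and}\qquad |I\cap U|\ge(1-\varepsilon)\frac{|U|}{q}-D\quad\text{for every prefix }U\text{ of }V.$$

The first inequality replaces "at least two models" with a bound that grows with $n$. The second prevents this bound from being met using only poorly ranked models.

### 4.2. Existing Ensembling Methods

We recall the methods of [6]. *Augmented ensembling* returns $S(V_\ell)$ for a top label $\ell$. *Robust ensembling* returns the same models, but keeps only those of their CEs that are valid on all of them. For two labels and $m\ge3$, the former satisfies all properties except counterfactual validity. The latter satisfies all except non-emptiness and counterfactual coherence [6, Theorems 1 and 2].

*S-preferred argumentative ensembling* uses a BAF whose arguments are the models and CEs. The only supports are between $M_i$ and $\mathbf c_i$, in both directions. Two models clash if they disagree on $\mathbf x$, and a model clashes with each CE that is invalid on it. An argument attacks another iff they clash and the first is at least as preferred, where $\mathbf c_i$ inherits the preference of $M_i$. The method returns a largest s-preferred extension.

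To build examples, we note that any pattern of invalidity can occur, even with linear models. Take $\mathbf x=\mathbf 0\in\mathbb R^m$ and let $\mathbf c_j$ be the $j$-th unit vector. For any set $A_i\ni i$, let $M_i(\mathbf u)=1$ if $\sum_{j\in A_i}u_j>1/2$, and $M_i(\mathbf u)=0$ otherwise. All models then agree on $\mathbf x$, and $\mathbf c_j$ is valid on $M_i$ iff $j\in A_i$.

**Example 1.** As in the loan scenario, let $m\ge3$ models agree, with $M_1$ strictly preferred to all others. Let $\mathbf c_2,\dots,\mathbf c_m$ be invalid on $M_1$, with no other invalidity, so that $k=1$. Nothing set-attacks $M_1$, while $\{M_1\}$ set-attacks $\mathbf c_j$ and $M_j$ for every $j\ge2$. The only s-preferred extension is therefore $\{M_1,\mathbf c_1\}$. However, $S(\{2,\dots,m\})$ satisfies all six properties.

**Example 2.** Split $3t$ agreeing models into triples, each containing one of the $t$ best models. Let that model reject the other two CEs of its triple, with no other invalidity. Again $k=1$. The unique largest independent set contains none of the $t$ best models.

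Table 1 compares these methods with the one we introduce next.

| | Augmented | Robust | S-preferred | Proportional |
|---|:-:|:-:|:-:|:-:|
| non-emptiness | ✓ | | ✓ | ✓ |
| non-triviality | ✓ | ✓ | conditional | whenever all six are attainable |
| model agreement | ✓ | ✓ | ✓ | ✓ |
| majority vote | ✓ | ✓ | | ✓ |
| counterfactual validity | | ✓ | ✓ | ✓ |
| counterfactual coherence | ✓ | | ✓ | ✓ |
| guaranteed number of models | $n$ | $n$ | $1$ | $\lceil n/(2k+1)\rceil$ |

*Table 1: Guarantees for two labels and $m\ge3$, when the top class has size $n$ and fragility $k\ge1$.*

## 5. Proportional Argumentative Ensembling

We define the method in Section 5.1 and show how to compute it in Section 5.2. We then establish its properties (Section 5.3) and discuss their optimality (Section 5.4).

### 5.1. Definition

The *neutral BAF* is the BAF of Section 4.2 with all models equally preferred. We use the user's preferences to choose one of its extensions.

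**Proposition 1.** *If $I$ is a maximal independent set of the conflict graph, then $S(I)$ is an s-preferred extension of the neutral BAF.*

*Proof.* Supports stay within the pairs $\{M_i,\mathbf c_i\}$, so set-attacks occur only between pairs with adjacent indices. Conversely, if $i$ and $j$ are adjacent, some member of pair $i$ attacks a member of pair $j$, and hence set-attacks both. Thus $S(I)$ set-attacks exactly the arguments outside it. As it supports only its own members, it is safe. It defends its members, because their set-attackers lie outside it. Any proper superset set-attacks one of its own members, and so is not safe. ∎

Fix a rational $\varepsilon\in(0,1)$. Given $n$, $k$ and $r$, put
$$\gamma=\frac\varepsilon5,\qquad L=\Big\lceil\frac{3r}\gamma\Big\rceil\Big\lceil\log_2\Big(2+\frac nq\Big)\Big\rceil,\qquad \Lambda=L\Big\lceil\frac{10}\gamma\Big\rceil\Big\lceil\log_2\frac{9(r+1)}{\gamma^2}\Big\rceil,\qquad T=\Big\lceil\frac\Lambda{3\gamma}\Big\rceil,$$
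and
$$D=T+\Lambda+1=O\Big(\frac r{\varepsilon^3}\,\log\frac{2r}\varepsilon\,\log\Big(2+\frac nq\Big)\Big).\tag{1}$$

**Definition 4.** Choose a top label $\ell$, giving priority to those for which $V_\ell$ contains a compatible pair. Let $n$ and $k$ be the size and fragility of $V_\ell$. *Proportional argumentative ensembling* returns $S(I)$, where $I$ is a maximal independent subset of $V_\ell$ such that:

- $I$ is $(\varepsilon,D)$-proportional in $V_\ell$;
- $|I|\ge2$ if $V_\ell$ contains a compatible pair.

In Example 1, this forces $I=\{2,\dots,m\}$. The main task is to show that a suitable $I$ always exists.

### 5.2. Computing Proportional Extensions

We start by selecting every model fractionally, to an extent slightly below $1/q$. We then round this selection to an independent set while preserving $L$ linear statistics. The first lemma shows that either there is room to continue rounding, or little weight remains to be discarded. The constructions in all three lemmas use polynomially many arithmetic operations.

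**Lemma 1.** *Let $H$ be a graph with positive vertex weights $w$, and let $0\le y_v\le w_v/w(N[v])$ for all $v$. For any integer $L\ge1$, one can find an induced matching with $L+1$ edges or a vertex cover $Z$ with $y(Z)\le8L$.*

*Proof.* Order the vertices by non-decreasing $w(N[v])$. Let $N^\uparrow[v]$ consist of $v$ and its later neighbours. Then
$$y(N^\uparrow[v])\le\sum_{u\in N^\uparrow[v]}\frac{w_u}{w(N[v])}\le1.$$

Go through the edge set $E$ once. Give each edge $e$ the largest value $f_e\ge0$ that keeps $\sum_{e'\ni v}f_{e'}\le y_v$ at both its endpoints. The vertices where equality finally holds form a vertex cover $Z$, and $y(Z)\le2f(E)$.

Call two edges *close* if an endpoint of one equals or is adjacent to an endpoint of the other. In particular, each edge is close to itself. For $e=uv$, write $e\to e'$ if $e'$ meets $N^\uparrow[u]\cup N^\uparrow[v]$. Then $\sum_{e':\,e\to e'}f_{e'}\le2$, and close edges satisfy $e\to e'$ or $e'\to e$. Hence, for every non-empty set $F$ of edges of positive value,
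$$\sum_{e\in F}f_e\sum_{e'\in F\text{ close to }e}f_{e'}\le4f(F).$$
So for some $e\in F$, the edges of $F$ close to $e$ have total value at most $4$.

Starting with all edges of positive value, repeatedly select such an $e$ and delete the edges close to it. This gives an induced matching with at least $f(E)/4$ edges. If it has at most $L$ edges, then $y(Z)\le2f(E)\le8L$. ∎

Next, we round a layered graph one layer at a time. The vector $g$ records the weight that we fail to round. Importantly, its bound does not depend on the degrees.

**Lemma 2.** *Let the vertex set $V$ of a graph be partitioned into layers $W_1,\dots,W_s$, such that each $v\in W_i$ has at most $d$ neighbours in $W_1\cup\dots\cup W_i$. Let $z\in[0,1/(d+1)]^V$, and let $\Phi$ be a real matrix with columns indexed by $V$ and at most $L$ rows, where $L\ge1$. One can find an independent set $I$ and a vector $g\ge0$ such that*
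$$\Phi(\mathbf 1_I+g)=\Phi z\qquad\text{and}\qquad g(W_i)\le9L\quad\text{for all }i.$$

*Proof.* Let $N^<(v)$ be the set of neighbours of $v$ in earlier layers. Let $b_v$ be one plus the number of its neighbours in its own layer, and put $a_v(y)=1-y(N^<(v))$.

We modify a vector $y$, initially $z$, in stages $i=1,\dots,s$. We keep $y\ge0$ and $\Phi y=\Phi z$, and zero coordinates stay zero. Stage $i$ leaves earlier layers unchanged and maintains
$$b_vy_v\le a_v(y)\quad\text{for all }v\in W_{i+1}\cup\dots\cup W_s\text{ with }y_v>0.\tag{2}$$
Initially this inequality holds in every layer, since $b_v+|N^<(v)|\le d+1$.

*Extending a direction.* In stage $i$, let $h$ be a vector on $W_i$ that vanishes wherever $y$ does. Extend it to a vector $\hat h$ on $V$ as follows. It is zero on earlier layers and wherever $y$ is zero. For the remaining vertices of later layers, taken layer by layer, set
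$$\hat h_v=-\frac{y_v}{a_v(y)}\,\hat h(N^<(v)).$$
The denominator is positive by (2), and $h\mapsto\hat h$ is linear. For these vertices,
$$y_v+\tau\hat h_v=\frac{y_v}{a_v(y)}\,a_v(y+\tau\hat h).$$
Thus every move $y\mapsto y+\tau\hat h$ that keeps $y\ge0$ preserves (2).

*First phase of stage $i$.* Let $H$ be the subgraph induced by $\{v\in W_i:y_v>0\}$. In this phase, $N[v]$ refers to $H$. We maintain positive weights $w$ on $H$ with
$$y_v\,w(N[v])\le w_v.\tag{3}$$
At the start of the stage, $b_vy_v\le a_v(y)\le1$ on $H$, so we can take $w=1$.

Apply Lemma 1, and suppose it gives an induced matching $u_1v_1,\dots,u_{L+1}v_{L+1}$. For $\lambda\in\mathbb R^{L+1}$, put $\xi_{u_j}=\lambda_j$, $\xi_{v_j}=-\lambda_j$, and $\xi=0$ elsewhere. For $v$ in $H$, set
$$h_v=y_v\Big(\frac{\xi_v}{w_v}-\frac{\xi(N[v])}{w(N[v])}\Big).$$
The condition $\Phi\hat h=0$ consists of at most $L$ homogeneous linear equations in $\lambda$, so we can choose $\lambda\ne0$ satisfying it.

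Since the matching is induced, $\xi(N[v])=0$ at every matched vertex. In particular, some $h_v$ is negative. Let $\tau>0$ be maximal such that $y'=y+\tau\hat h\ge0$, and put $w'=w+\tau\xi$. We check (3) for $y'$ and $w'$.

- If $v$ is matched, then $w'(N[v])=w(N[v])$ and $y'_v/y_v=w'_v/w_v$. So (3) is preserved. Moreover $w'_v\ge0$, with equality only if $y'_v=0$.
- If $v$ is unmatched, put $\sigma=\tau\xi(N[v])/w(N[v])$. Then $w'_v=w_v$, and
$$y'_v\,w'(N[v])=(1-\sigma)(1+\sigma)\,y_v\,w(N[v])\le w_v.$$

Replace $y,w$ by $y',w'$, and delete from $H$ the vertices where $y$ is now zero. The deletion preserves (3), as $w'\ge0$. Each move makes a positive coordinate of $y$ zero, possibly in a later layer. So, on repeating, Lemma 1 eventually gives a vertex cover $Z$ of $H$ with $y(Z)\le8L$.

*Second phase of stage $i$.* The set $J=V(H)\setminus Z$ is independent, and $y\le1$ on $J$ by (3). While more than $L$ vertices of $J$ have $0<y_v<1$, choose $h\ne0$ supported on these vertices with $\Phi\hat h=0$. Move along $\hat h$ as far as possible, subject to $y\ge0$ everywhere and $y\le1$ on $J$. Each move permanently fixes a further coordinate at $0$ or $1$, so this terminates. Put $I_i=\{v\in J:y_v=1\}$. Then $y(W_i\setminus I_i)\le8L+L$.

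Finally, let $I=\bigcup_iI_i$ and $g=y-\mathbf 1_I$. It remains to check independence between layers. A vertex $v\in I_i$ had $y_v>0$ at the start of stage $i$. At that time (2) gave $y(N^<(v))<1$, so $v$ has no neighbour in $I_1\cup\dots\cup I_{i-1}$. ∎

Since Lemma 2 loses weight in each layer, we now choose layers so that short prefixes meet few of them.

**Lemma 3.** *Consider a $k$-sparse graph on $V$ with $\rho\ge1$ rankings. Let $0<\gamma\le1/5$ and $z\in[0,(1-2\gamma)/q]^V$, and let $\Phi$ have at most $L$ rows, where $L\ge1$. One can find an independent set $I$ and $g\ge0$ such that $\Phi(\mathbf 1_I+g)=\Phi z$ and, for every prefix $U$,*
$$g(U)\le\frac{\gamma|U|}q+\frac{10L}\gamma\ln\frac{9\rho}{\gamma^2}.$$

*Proof.* Put $p=(1-2\gamma)/q$ and $d=\lfloor1/p\rfloor-1$. Starting with $R=V$, we repeat the following while $|R|>qL/\gamma$.

Call $v\in R$ *heavy* if it has more than $d$ neighbours in $R$, so that $\deg_R(v)+1>1/p$. By sparsity, $\sum_{v\in R}(\deg_R(v)+1)\le q|R|$. So at most $(1-2\gamma)|R|$ vertices are heavy. Call $v$ *protected* if its position in some ranking of $V$ is at most $\gamma|R|/\rho$. At most $\gamma|R|$ vertices are protected. Remove from $R$, as one layer, all vertices that are neither heavy nor protected. There are at least $\gamma|R|$ of them.

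Let $R_0$ be the final set $R$, and number the layers in reverse order of removal. They satisfy the hypothesis of Lemma 2 on $V\setminus R_0$, and $p\le1/(d+1)$. Apply that lemma there, and put $g=z$ on $R_0$. Then $\Phi(\mathbf 1_I+g)=\Phi z$ and $g(R_0)\le L/\gamma$.

Let $U$ be a prefix of size $t\ge1$, meeting $j$ layers. Each of these layers contains an unprotected vertex of position at most $t$. It was therefore removed when
$$qL/\gamma<|R|<\rho t/\gamma.$$
Every round multiplies $|R|$ by at most $e^{-\gamma}$. Thus, if $j\ge1$,
$$j\le1+\frac1\gamma\ln\frac{\rho t}{qL}\le1+\frac1\gamma\Big(\frac{\gamma^2t}{9qL}+\ln\frac{9\rho}{\gamma^2}\Big),$$
where we used $\ln\theta\le\theta$ for $\theta=\gamma^2t/(9qL)$. The last bound also holds for $j=0$. The claim follows from $g(U)\le L/\gamma+9Lj$ and $1+9\gamma\le\ln(9\rho/\gamma^2)$. ∎

Lemma 3 controls the prefixes, but it loses part of the total size. We recover the exact bound $n/q$ by ensuring that the selected vertices have average degree at most $2k$.

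**Theorem 1.** *Let $0\le k\le n$. Every $k$-sparse graph on $n$ vertices with $r$ rankings has a maximal independent set that is $(\varepsilon,D)$-proportional, with $D$ as in (1). For fixed $\varepsilon$, such a set can be computed in deterministic polynomial time.*

*Proof.* Let $V$ be the vertex set and put $\delta_v=2k-\deg(v)$, with degrees taken in the original graph. By sparsity, $\delta(V)\ge0$. Write $\delta^+_v=\max(\delta_v,0)$.

*Step 1: initial selection.* Repeat the following $T$ times, stopping early if no remaining vertex has $\delta_v>0$. Add a remaining vertex $v$ with the largest $\delta_v$ to a set $I_0$, and delete $v$ and its remaining neighbours. This deletes at most $q$ vertices, whose total $\delta$-value is at most $q\delta_v$.

Let $V'$ be the set that remains. Let $\delta^*$ be the maximum of $\delta^+$ on $V'$, or $0$ if $V'$ is empty. If $\delta^*>0$, all $T$ rounds took place. Therefore
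$$|V\setminus V'|\le qT,\qquad\delta(V')\ge-q\,\delta(I_0),\qquad\delta(I_0)\ge T\delta^*.\tag{4}$$

*Step 2: rounding.* For each of the $r$ rankings, call a prefix of $V'$ a *checkpoint* if its size is $\lceil q(1+\gamma)^j\rceil$ for an integer $j\ge0$. Let the rows of $\Phi$ be the indicator vectors of the checkpoints and the restriction of $\delta$ to $V'$. Since $\ln(1+\gamma)\ge\gamma/2$, the number of rows is at most
$$1+r+\frac{2r}\gamma\ln\Big(2+\frac nq\Big)\le L.$$
Add one more ranking of $V'$, by non-increasing $\delta$. Set $z_v=(1-2\gamma)/q$ if $\delta_v>0$, and $z_v=(1-3\gamma)/q$ otherwise. Lemma 3 with $\rho=r+1$ gives an independent set $I_1\subseteq V'$ and $g\ge0$ such that
$$\Phi(\mathbf 1_{I_1}+g)=\Phi z,\qquad g(U)\le\frac{\gamma|U|}q+\Lambda\tag{5}$$
for every prefix $U$ of $V'$ under these $r+1$ rankings. The set $I'=I_0\cup I_1$ is independent.

*Step 3: prefixes.* Let $U$ be a prefix of $V$ and let $t=|U\cap V'|$, so that $t\ge|U|-qT$. If $t\ge q$, then $U\cap V'$ contains a checkpoint $Q$ with $|Q|\ge t/(1+\gamma)\ge(1-\gamma)t$. By (5),
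$$|I_1\cap U|\ge z(Q)-g(Q)\ge(1-4\gamma)\frac{|Q|}q-\Lambda\ge(1-\varepsilon)\frac tq-\Lambda.$$
If $t<q$, the last expression is negative, so it is still a lower bound. Hence
$$|I'\cap U|\ge(1-\varepsilon)\frac{|U|}q-T-\Lambda.\tag{6}$$

*Step 4: size.* For $s=1,\dots,\delta^*$, the set $U_s=\{v\in V':\delta_v\ge s\}$ is a prefix of the added ranking. By (5),
$$\sum_{v\in V'}\delta_vg_v\le\sum_{s=1}^{\delta^*}g(U_s)\le\frac\gamma q\,\delta^+(V')+\Lambda\delta^*.$$
By the choice of $z$,
$$\sum_{v\in V'}\delta_vz_v=\frac{1-3\gamma}q\,\delta(V')+\frac\gamma q\,\delta^+(V').$$
Since $\delta$ is a row of $\Phi$, we have $\delta(I_1)=\sum_{v\in V'}\delta_v(z_v-g_v)$. Using (4), we obtain
$$\delta(I')\ge\delta(I_0)+\frac{1-3\gamma}q\,\delta(V')-\Lambda\delta^*\ge3\gamma\,\delta(I_0)-\Lambda\delta^*\ge(3\gamma T-\Lambda)\delta^*\ge0.\tag{7}$$
Thus $I'$ and its neighbours number at most $\sum_{v\in I'}(q-\delta_v)\le q|I'|$. Delete them. In what remains, repeatedly select a vertex of current degree at most $2k$ and delete it with its neighbours. This extends $I'$ to a maximal independent set $I$ with $n\le q|I|$. Inequality (6) passes to $I$.

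*Running time.* Lemma 2 makes at most $n$ moves in total, so we need only bound the lengths of the numbers involved. Let $\eta=1/(8n^3)$. After each move in stage $i$, replace each $y_v$ in layers $i,i+1,\dots$ by the largest multiple of $\eta$ not exceeding $(1-\eta)y_v$. In the second phase, exempt the coordinates of $J$ that equal $1$. In the first phase, also round each $w_v$ down to $O(\log(1/\eta))$ significant bits, losing a fraction at most $\eta$. These operations preserve (2) and (3).

The weights $w$ sum to at most $n$. A weight that survives a move is multiplied by at least $\eta/2$, because $w'_v/w_v=y'_v/y_v\ge\eta$ at surviving matched vertices. So all numbers have polynomial length.

We always have $y\le1$, so each truncation changes a coordinate by at most $2\eta$. The entries of $\Phi$ have absolute value at most $2n$. Each equation in (5) therefore acquires an error of at most $4n^3\eta=1/2$. In (6), this is absorbed by $D=T+\Lambda+1$. In (7), it is harmless because $\delta(I')$ is an integer. ∎

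### 5.3. Property Satisfaction

We can now state our main result.

**Theorem 2.** *For every fixed rational $\varepsilon\in(0,1)$, proportional argumentative ensembling is well defined and returns an s-preferred extension of the neutral BAF. It can be computed in deterministic polynomial time from the rankings and the values $M_i(\mathbf x)$ and $M_i(\mathbf c_j)$. Let $n$ and $k$ be the size and fragility of the selected top class. Then:*

1. *It satisfies non-emptiness, model agreement, majority vote, counterfactual validity and counterfactual coherence.*
2. *It also satisfies non-triviality on every instance where some solution satisfies all six properties. In particular, it does so whenever $n>2k+1$.*
3. *It returns at least $\lceil n/(2k+1)\rceil$ models.*
4. *For each of the $r$ rankings and every $t\le n$, it returns at least*
$$(1-\varepsilon)\frac t{2k+1}-O\Big(\frac r{\varepsilon^3}\,\log\frac{2r}\varepsilon\,\log\Big(2+\frac n{2k+1}\Big)\Big)$$
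*of the $t$ best models of the class, where the implied constant is absolute.*

*Proof.* Let us first construct the solution. The class $V_\ell$ induces a $k$-sparse graph, so Theorem 1 gives a proportional maximal independent subset $I$. Suppose that $|I|=1$ although $V_\ell$ contains a compatible pair. Then $n\le q$ and, since $D\ge1$, every non-empty subset of $V_\ell$ is proportional. In this case, replace $I$ by a maximal independent subset containing the pair. Now $I$ meets Definition 4.

Every index outside $V_\ell$ is adjacent to every index inside it. So $I$ is maximal in the whole conflict graph, and Proposition 1 applies.

Item 1 holds because $I$ is a non-empty independent subset of a top class. Items 3 and 4 restate proportionality.

Finally, consider item 2. A solution satisfying all six properties contains a compatible pair within a top class. Definition 4 then selects a class containing a compatible pair, and gives $|I|\ge2$. If $n>2k+1$, item 3 gives $|I|\ge2$ directly. ∎

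The condition $n>2k+1$ says that each CE of the class is valid on more than half of its other models.

If compatible pairs exist only outside the top classes, no solution satisfies all six properties, and Definition 4 keeps majority vote. A user who would rather keep non-triviality can run the same construction on a class containing such a pair. That variant is non-trivial whenever *any* two models are compatible, whereas the condition in [6, Theorem 5] requires one of them to be most preferred. It therefore retains every guarantee of that theorem, and it violates majority vote only when the six properties cannot all hold.

Note also that the proofs use fragility only through sparsity. If a few CEs are very fragile, one may instead use any smaller $k$ for which the class is $k$-sparse.

### 5.4. Discussion on Optimality

We first show that item 3 of Theorem 2 is exact. We also show that the logarithm in item 4 is necessary, even if the factor $1-\varepsilon$ is weakened to an arbitrary positive constant.

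**Theorem 3.** *In each case below, there is an instance with $n$ agreeing linear models, fragility $k$ and one ranking, on which every solution $S(I)$ satisfying counterfactual validity and counterfactual coherence obeys the stated bound.*

1. *For $k\ge0$ and $n\ge q$: $\;|I|\le\lceil n/q\rceil$.*
2. *For $k\ge1$, $\beta\in(0,1]$, $K=\lceil9/\beta\rceil$ and $n\ge2Kq$: some prefix $U$ satisfies*
$$|I\cap U|\le\beta\frac{|U|}q-\frac\beta6\Big\lfloor\log_{2K}\frac nq\Big\rfloor.$$

*Proof.* By Section 4.2, it suffices to specify the pattern of invalidity. A *$b$-ring* consists of $2b+1$ indices arranged in a circle, with each CE invalid on the next $b$ models. It is a clique in the conflict graph.

For item 1, take $\lceil n/q\rceil$ disjoint $k$-rings and delete indices from the last until $n$ remain. An independent set meets each ring at most once.

For item 2, let $s=\lfloor\log_{2K}(n/q)\rfloor\ge1$, $a=\lceil k/2\rceil$ and $b=\lfloor k/2\rfloor$. Note that $q/6\le a\le q$ and $q/3\le2b+1\le q$. We rank groups of indices in the order $A_1,\dots,A_s,B_1,\dots,B_s$, where:

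- $A_j$ has $a$ indices, and each of their CEs is invalid on the other models of $A_j$;
- $B_j$ consists of $sK^j$ disjoint $b$-rings, and each of their CEs is also invalid on all models of $A_j$.

There is no other invalidity, so the fragility is $a+b=k$. We have used at most
$$qs\sum_{j=0}^sK^j\le2qsK^s\le q(2K)^s\le n$$
indices. Add conflict-free indices at the end of the ranking to reach $n$.

Let $I$ be independent. If $I$ avoids $U=A_1\cup\dots\cup A_s$, this prefix proves the claim, because $\beta|U|/q\ge\beta s/6$.

Otherwise $I$ meets some $A_j$, and hence avoids $B_j$. Let $U$ be the prefix ending with $B_j$. Counting cliques gives
$$|I\cap U|\le s\sum_{i=0}^{j-1}K^i\le2sK^{j-1},\qquad\text{whereas}\qquad\beta\frac{|U|}q\ge\frac{\beta sK^j}3\ge3sK^{j-1}.$$
The difference is at least $s\ge\beta s/6$. ∎

Taking $n=q$ in item 1 shows that the threshold $n>2k+1$ in Theorem 2 is sharp too. We can also determine which combinations of properties can be guaranteed unconditionally.

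**Proposition 2.** *For two labels and any fixed $m\ge3$, a subset of the six properties is satisfied by some method iff it omits non-triviality, or omits counterfactual validity, or omits both non-emptiness and counterfactual coherence.*

*Proof.* These three cases are achieved by proportional, augmented and robust ensembling, respectively. Conversely, take agreeing models such that each CE is valid only on its own model. A non-trivial solution satisfying counterfactual validity then contains no CE. It therefore violates both non-emptiness and counterfactual coherence. ∎

There are thus exactly three maximal satisfiable sets of properties. The two baselines of [6] attain two of them, and Theorem 2 attains the third.

One behaviour of s-preferred ensembling is necessarily lost. That method always includes a model that is strictly preferred to all others [6, Proposition 1]. By Example 1, a valid and coherent method that does so can never guarantee a second model, even when $k=1$.

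## 6. Conclusions and Future Work

We have shown that argumentative ensembling can keep majority vote while returning non-empty, valid and coherent recourse, and can satisfy all six RAE properties whenever an instance permits. The same solution has worst-case optimal size and represents several preferences proportionally at every level. For fixed $\varepsilon$ and $r$, its additive error has optimal order.

Our results have limitations. Items 1 to 3 of Theorem 2 involve no hidden constants, but the constant in item 4 is large. That guarantee is therefore asymptotic, and says nothing about pools of a few dozen models. The size guarantee is useful only when the supplied CEs are reasonably robust. Our analysis is also entirely theoretical, and we make no claim about predictive accuracy.

Several questions remain open. We do not know whether Theorem 2 holds with $\varepsilon=0$ and logarithmic error, nor what the best dependence on $r$ is. It would also be useful to evaluate the method in combination with CE generators that directly reduce fragility.
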